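\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\begin{center}
{\Large A short proof of the optimal rate of the Pure Greedy Algorithm
for dictionaries with small cumulative coherence.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short self-contained proof of Livshitz's theorem that the Pure
Greedy Algorithm converges on $\A^p(\D)$, $1\le p<2$, at the rate
$m^{-1/p+1/2}$ when the cumulative coherence of $\D$ is below $1/3$. The
proof works whenever the cumulative coherence is below $1$, and its
constant does not depend on $p$.
\end{abstract}

\paragraph*{Introduction.}
Throughout, $H$ is a real separable Hilbert space and $\D\subset H$ is a
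\emph{dictionary}, that is, a set of unit vectors whose linear span is
dense. We consider the following way of approximating $f\in H$ by $m$
elements of $\D$.

\medskip
{\sc Pure Greedy Algorithm (PGA)} {\it Start from $f_0:=f$. At step
$k\ge1$ take any $g_k\in\D$ with
\[
a_k:=|\ip{f_{k-1}}{g_k}|=\sup_{g\in\D}|\ip{f_{k-1}}{g}|,
\]
and pass to the residual $f_k:=f_{k-1}-\ip{f_{k-1}}{g_k}g_k$. The $m$-term
approximant is $G_m^{PGA}(f,\D):=f-f_m$.}
\medskip

For $1\le p<2$ and $M\ge0$, let $\A^p(\D,M)$ be the closure in $H$ of the
set of finite sums $\sum c_g g$, taken over distinct $g\in\D$, with
$\sum|c_g|^p\le M^p$. The union of these sets over $M$ is $\A^p(\D)$, and
$|f|_p$ is the infimum of those $M$ for which $f\in\A^p(\D,M)$.

For a general dictionary, PGA does not attain the rate $m^{-1/2}$ on
$\A^1(\D)$. R.A.~DeVore and V.N.~Temlyakov~\cite{DT} proved the upper bound
$|f|_1m^{-1/6}$, and J.M.~Klusowski and J.W.~Siegel~\cite{KS} showed that
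the sharp exponent is $0.182\ldots$. More can be said if the
\emph{cumulative coherence} (J.~Tropp~\cite{Tr})
\[
\mu_1(\D):=\sup_{g\in\D}\ \sum_{\tilde g\in\D\setminus\{g\}}
|\ip{\tilde g}{g}|
\]
is small. The main result of E.D.~Livshitz~\cite[Theorems 1 and 2]{L} is
the following.

\medskip
\noindent{\bf Theorem A.} {\it Assume $\mu_1(\D)<1/3$. For all $m\ge1$,
\begin{align*}
\|f_m\|&\le |f|_1m^{-1/2}, && f\in\A^1(\D),\\
\|f_m\|&\le C_1(p)\,C_2(\mu_1(\D))\,|f|_p\,m^{-1/p+1/2},
&& f\in\A^p(\D),\ 1\le p<2.
\end{align*}}

(The same paper announces, without proof, a lower bound for a dictionary
with large finite $\mu_1(\D)$. We do not consider it here.) We prove both
estimates of Theorem~A under a weaker hypothesis. Write
\[
\mu:=\mu_1(\D),\qquad K:=\frac{1+\mu}{1-\mu}.
\]

\begin{Theorem}\label{T1}
If $\mu<1$, then for every $f\in\A^1(\D)$ and $m\ge1$
\[
\|f-G_m^{PGA}(f,\D)\|\le \frac K2\,|f|_1\,m^{-1/2}.
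\]
\end{Theorem}

\begin{Theorem}\label{T2}
If $\mu<1$ and $1\le p<2$, then for every $f\in\A^p(\D)$ and $m\ge1$
\[
\|f-G_m^{PGA}(f,\D)\|\le 2K\,|f|_p\,m^{-1/p+1/2}.
\]
\end{Theorem}

For $\mu\le1/3$ we have $K\le2$, so these theorems contain Theorem~A, with
the constant $1$ in its first estimate and $4$ in its second. For an
orthonormal basis $\{e_i\}$ and $f=(2m)^{-1/p}(e_1+\dots+e_{2m})$ we have
$|f|_p=1$ and $\|f_m\|=2^{-1/p}m^{-1/p+1/2}$. Hence the exponents cannot be
improved, and for $\mu=0$ neither can the constant in Theorem~\ref{T1}.

The proof in~\cite{L}, the only earlier one we know, maintains an
approximate expansion of each residual in the dictionary. It shows that PGA
selects a term of this expansion with a nearly maximal coefficient, and
that the $\ell^p$ norm of the coefficients then drops. This is where the
bound $1/3$ arises. We do not track such expansions and do not need to
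know which elements are selected. Instead we follow one finite sum: the
absolute inner products of the residual with the elements selected in the
first $m$ steps. It bounds $a_1+\dots+a_m$ (Lemma~\ref{L2}), and both
theorems follow by looking at the smallest of $a_1,\dots,a_m$.

Several ingredients are known. Inequality~(\ref{drop}) below is the
decrease of the $\ell^1$ norm of the residual in Gauss--Southwell
relaxation for diagonally dominant systems; see A.~Frommer and
D.B.~Szyld~\cite[proof of Theorem~4]{FS}. The point here is to apply it to
the selected elements only, which keeps it useful for $p>1$. Estimating a
residual through a small $a_n$ and a sum of the $a_k$ goes back to
L.K.~Jones~\cite{J} and to~\cite{DT}, and a passage to a favourable earlier
step also occurs in~\cite{L}. Lemma~\ref{L1} is the Schur test. Splitting
the coefficients of $f$ at a threshold is standard (see~\cite{BCDD}), and
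the last step in the proof of Theorem~\ref{T1} is the usual one for the
sharp $\ell^1$--$\ell^2$ bound on best $m$-term approximation
\cite[Theorem~2.5]{FR}. Everything we use is proved below.

\paragraph*{Two consequences of small cumulative coherence.}
From now on $\mu<1$. The definitions give
\begin{equation}\label{row}
\sum_{\tilde g\in\D}|\ip{\tilde g}{g}|\le1+\mu,\qquad g\in\D,
\end{equation}
\begin{equation}\label{step}
f_k=f_{k-1}\pm a_kg_k,\qquad \ip{f_k}{g_k}=0,\qquad
\|f_k\|^2=\|f_{k-1}\|^2-a_k^2 .
\end{equation}
Dividing $f$ by $M>|f|_p$ and then letting $M\to|f|_p$, we see that it
suffices to prove the theorems for $f\in\A^p(\D,1)$, with $1$ in place of
$|f|_p$.

\begin{Lemma}\label{L1}
Every finite sum $v=\sum c_gg$ satisfies $\|v\|^2\le(1+\mu)\sum c_g^2$.
\end{Lemma}

\begin{proof}
By (\ref{row}),
$\|v\|^2\le\sum_{g,\tilde g}\frac12(c_g^2+c_{\tilde g}^2)
|\ip{g}{\tilde g}|\le(1+\mu)\sum c_g^2$.
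\end{proof}

\begin{Lemma}\label{L2}
If $f\in\A^p(\D,1)$, then $a_1+\dots+a_m\le Km^{1-1/p}$ for all $m\ge1$.
\end{Lemma}

\begin{proof}
Let $\Lambda$ be the set $\{g_1,\dots,g_m\}$, which has at most $m$
elements, and consider the continuous seminorm
\[
S(h):=\sum_{g\in\Lambda}|\ip{h}{g}|,\qquad h\in H.
\]
Let $k\le m$. When $f_{k-1}$ is replaced by $f_k$, the term with $g=g_k$
falls from $a_k$ to $0$, and every other term grows by at most
$a_k|\ip{g_k}{g}|$. Therefore
\begin{equation}\label{drop}
S(f_k)\le S(f_{k-1})-(1-\mu)a_k .
\end{equation}
Summing over $k$ gives $(1-\mu)(a_1+\dots+a_m)\le S(f)$.

By (\ref{row}), $S(g)\le1+\mu$ for each $g\in\D$, and
$\sum_{g\in\D}S(g)\le(1+\mu)m$. So for a finite sum $h=\sum c_gg$ with
$\sum|c_g|^p\le1$, H\"older's inequality yields
\[
S(h)\le\sum|c_g|S(g)
\le\Bigl(\sum|c_g|^pS(g)\Bigr)^{1/p}\Bigl(\sum S(g)\Bigr)^{1-1/p}
\le(1+\mu)m^{1-1/p}.
\]
By continuity the same bound holds for $S(f)$.
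\end{proof}

In both proofs below we fix $m$, choose $n\le m$ with
$a_n=\min_{1\le k\le m}a_k$, and put $t:=a_n$, $r:=f_{n-1}$. By the greedy
choice of $g_n$,
\begin{equation}\label{small}
|\ip{r}{g}|\le t\qquad\mbox{for all }g\in\D.
\end{equation}

\paragraph*{Proof of Theorem~\ref{T1}.}
For $p=1$, Lemma~\ref{L2} gives $\sum_{k=1}^\infty a_k\le K$. Hence the
sequence $f_k$ converges. Since $|\ip{f_k}{g}|\le a_{k+1}\to0$ for every
$g\in\D$, its limit is $0$. Thus $r=\sum_{k\ge n}\pm a_kg_k$, and
(\ref{small}) gives $\|r\|^2\le t\sum_{k\ge n}a_k$. Using (\ref{step}) and
the fact that $a_k\ge t$ for $k\le m$, we obtain
\[
\|f_m\|^2=\|r\|^2-\sum_{k=n}^m a_k^2\le t\sum_{k>m}a_k
\le t(K-mt)\le\frac{K^2}{4m}.\qquad\square
\]

\paragraph*{Proof of Theorem~\ref{T2}.}
Put $s:=m^{-1/p}$ and $\sigma:=m^{-1/p+1/2}$, so that
$\sigma^2=ms^2=s^{2-p}$. Lemma~\ref{L2} says that $a_1+\dots+a_m\le Kms$;
in particular $t\le Ks$. Since $r=f+\sum_{k<n}\pm a_kg_k$, (\ref{small})
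gives
\begin{equation}\label{main}
\|r\|^2\le\ip{r}{f}+t\sum_{k<n}a_k\le\ip{r}{f}+K^2\sigma^2 .
\end{equation}
To estimate $\ip{r}{f}$, take a finite sum $h=\sum c_gg$ with
$\sum|c_g|^p\le1$. Then
\[
\sum_{|c_g|>s}|c_g|\le s^{1-p},\qquad
\sum_{|c_g|\le s}c_g^2\le s^{2-p}.
\]
Apply (\ref{small}) to the terms of $h$ with $|c_g|>s$, and the
Cauchy--Schwarz inequality with Lemma~\ref{L1} to the sum of the remaining
terms. As $\sqrt{1+\mu}\le K\le K^2$, we get
\[
\ip{r}{h}\le ts^{1-p}+\sqrt{1+\mu}\,\sigma\|r\|
\le K^2\sigma^2+K\sigma\|r\|.
\]
Let $h\to f$ with $r$ fixed and substitute in (\ref{main}). The result is
\[
\|r\|^2\le2K^2\sigma^2+K\sigma\|r\|,\qquad\mbox{that is,}\qquad
(\|r\|-2K\sigma)(\|r\|+K\sigma)\le0 .
\]
By (\ref{step}) we conclude that $\|f_m\|\le\|r\|\le2K\sigma$. $\square$

\end{document}
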